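# Simultaneous Buffer and Wire Sizing of a Line in Nearly Linear Time and Constant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Elmore delay minimization for a line of $n$ buffers and wire segments, with fringing capacitance and with continuous, unrestricted sizes. For electrical parameters in a fixed range, Chu and Wong showed that their algorithm SBWS reaches precision $\epsilon$ in $O(n^2+n\log(1/\epsilon))$ time and constant memory. We give a deterministic algorithm SBWS-M that takes $O(n\log(n/\epsilon))$ time and still uses constant memory. If the parameters lie in $[1/K,K]$, with fringing capacitances in $[0,K]$, the time is $O(n\log(nK/\epsilon))$. These bounds also hold in floating-point arithmetic with words of $O(\log(nK/\epsilon))$ bits. In addition, we determine the worst-case runtime of the version of SBWS that Chu and Wong analyzed. For fixed $K\ge18$, it is $\Theta(n^{3/2}+n\log(1/\epsilon))$.

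**Index Terms**—Buffer sizing, constant workspace, Elmore delay, interconnect, wire sizing.

## I. INTRODUCTION

Long wires account for much of the delay of a VLSI circuit. Designers reduce this delay by varying the width of a wire along its length and by sizing the buffers placed on it. Each choice changes the resistance and the load seen by other components, so the sizes should be chosen together.

The greedy approach to wire sizing was introduced by Cong and Leung [9] and carried over to continuous widths by Chen and Wong [5]. Chu and Wong analyzed it for wire sizing [6] and later for unary geometric programs, which include gate sizing [8]. One greedy sweep takes linear time. However, the number of sweeps is governed by a convergence rate that depends on the instance, and all sizes are kept in memory.

The closest work to ours is that of Chu and Wong [7]. Their algorithm SBWS guesses the upstream resistance at the sink, propagates the optimality conditions to the source, and corrects the guess by binary search. Treating the electrical parameters as constants, they proved a bound of $O(n^2+n\log(1/\epsilon))$ time with $O(1)$ memory. They observed linear runtime in experiments and conjectured that the bound could be improved substantially.

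General convex optimization has advanced since then. Dong, Lee, and Ye [10, Theorem 1.3] solve convex programs of bounded treewidth, the natural setting for a line, in nearly linear expected time. Their interior point method is randomized, has additional polylogarithmic factors, and needs at least linear memory. We know of no earlier subquadratic bound for the present problem with constant memory.

Our results concern a single line without bounds on the sizes. The number $K$ bounds the range of the parameters.

- The algorithm SBWS-M finds all sizes and the delay to relative precision $\epsilon$ in $O(n\log(nK/\epsilon))$ time and $O(1)$ memory (Theorem 1). In the setting of [7], this replaces the term $n^2$ by $n\log n$.
- The guarantee holds with rounding errors included, and the whole workspace is then $O(\log(nK/\epsilon))$ bits.
- For fixed $K\ge18$, and with the initial guess analyzed in [7], SBWS itself takes $\Theta(n^{3/2}+n\log(1/\epsilon))$ time in the worst case (Theorem 2). So the conjectured improvement exists, but it stops well short of linear time.

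We use the optimality conditions and the propagation step of [7]. Following an unstable trajectory by repeated bisection between two nearby trajectories is the straddle, or edge tracking, method of nonlinear dynamics [3], [11]. We also use divide and conquer for monotone matrices [1], and the idea of recomputing stack entries instead of storing them, as in [2] and the related work [4]. The main new ingredient is a set of nodes at which a wrong trial can be rejected early, together with a bound on the total length of all trials.

Section II states the problem. Section III develops SBWS-M, and Section IV analyzes SBWS. Section V concludes. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION FOR A WIRE

A driver of resistance $R_D$ is joined to a load $C_L$ by $n$ components, each a buffer or a wire segment. We number them from the sink to the source, which reverses the order in [7]. Component $k$ lies between *nodes* $k-1$ and $k$. At size $x_k>0$, it has resistance $r_k/x_k$ and capacitance $c_kx_k+f_k$, where $f_k=0$ for a buffer.

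The upstream resistance $R_k$ and the downstream capacitance $C_k$ at node $k$ are given by $R_n=R_D$, $C_0=C_L$, and

$$
\begin{aligned}
R_{k-1}&=r_k/x_k, & C_k&=c_kx_k &&\text{for a buffer},\\
R_{k-1}&=R_k+r_k/x_k, & C_k&=C_{k-1}+c_kx_k+f_k &&\text{for a segment}.
\end{aligned}\tag{1}
$$

The objective is the Elmore delay

$$
D=R_DC_n+\sum_{k=1}^n\frac{r_k}{x_k}C_{k-1}+\sum_{\text{segments }k}\frac{r_k}{x_k}\cdot\frac{c_kx_k+f_k}{2}.\tag{2}
$$

By [7, Section III], $D$ has a unique minimizer, characterized by

$$
c_kR_kx_k^2=r_k(C_{k-1}+f_k/2),\qquad 1\le k\le n.\tag{3}
$$

Optimal values carry a star. For $0<\epsilon<1$, a solution has *precision* $\epsilon$ if $|x_k-x_k^*|<\epsilon x_k^*$ for all $k$ and $|D-D^*|<\epsilon D^*$.

Let $K\ge2$ be an integer with $r_k,c_k,R_D,C_L\in[1/K,K]$ and $f_k\in[0,K]$. Let $M$ be the least power of two with $M\ge8n^2K^4$, and put $\delta=\epsilon/M^2$. Note that $M\ge128n^2$.

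As in [7], arithmetic operations, comparisons, and square roots take unit time. The input is read-only and the output is write-only. Memory means the number of working registers. All our integer registers have $O(\log M)$ bits.

## III. THE ALGORITHM SBWS-M

SBWS pays for a pass over the whole line for each bit of its guess. SBWS-M instead moves the starting point of the binary search along the line and ends each trial early. We first simplify (1) and (3), then construct the nodes at which trials are rejected, and finally give the algorithm.

Put $\varphi_0=C_L+f_1/2$, $\varphi_k=(f_k+f_{k+1})/2$ for $0<k<n$, and $\varphi_n=1/R_D$. Define

$$
z_k(P)=\begin{cases}1&\text{for a buffer},\\ \sqrt{1+4P/(r_kc_k)}&\text{for a segment},\end{cases}
\qquad
g_k(P)=\frac{4P}{r_kc_k(1+z_k(P))^2}.
$$

A *state* is a pair $(R,P)$ of positive numbers. The map $F_k$ takes a state at node $k-1$ to a state at node $k$ by

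$$
R_k=R_{k-1}\,g_k(P_{k-1}),\qquad P_k=P_{k-1}+\varphi_kR_k.\tag{4}
$$

The *run* of a state consists of that state and its successive images up to node $n$.

*Lemma 1:* Consider a positive solution of (1) and (3), with the condition $R_n=R_D$ omitted. Its resistances are those of the run of $(R_0,\varphi_0R_0)$, and

$$
x_k=\frac{r_k(1+z_k(P_{k-1}))}{2R_{k-1}}.\tag{5}
$$

Exactly one such run has $R_n=R_D$, and it gives the optimum.

*Proof:* Put $P_k=R_k(C_k+f_{k+1}/2)$ for $k<n$. For either type of component, (1) and (3) give $R_k(C_k-f_k/2)=P_{k-1}$. This is the second equation of (4) for $k<n$. For $k=n$, that equation defines $P_n$.

For a buffer, $x_k=r_k/R_{k-1}$, and (3) gives $R_k/R_{k-1}=P_{k-1}/(r_kc_k)$. For a segment, let $g=R_k/R_{k-1}\in(0,1)$. Then $r_k/x_k=(1-g)R_{k-1}$, and (3) becomes $r_kc_kg=(1-g)^2P_{k-1}$. Hence $g=(z_k-1)/(z_k+1)=g_k(P_{k-1})$, and (5) follows. Every $g_k$ is increasing, so $R_n$ is strictly increasing in $R_0$. ∎

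Write $Z_k^*=(R_k^*,P_k^*)$ for the optimal run. The sequence $P_k^*$ is nondecreasing.

*Lemma 2:* For all $k$, we have $1/M\le1/(8K^4)\le P_k^*\le M$.

Linearize (4) about the optimal run in logarithmic coordinates. With $s_k=1/z_k(P_{k-1}^*)$ and $w_k=1-P_{k-1}^*/P_k^*$, this gives

$$
U_0=V_0=1,\qquad U_k=U_{k-1}+s_kV_{k-1},\qquad V_k=(1-w_k)V_{k-1}+w_kU_k.\tag{6}
$$

Thus $U_k$ measures how much an error at the sink is amplified at node $k$. It is used only in the analysis. By induction, both sequences are nondecreasing, and

$$
V_k\le U_k\le(n+1)V_k,\qquad U_k\le2U_{k-1}.\tag{7}
$$

The *log difference* of states $(R,P)$ and $(R',P')$ is $(\ln(R/R'),\ln(P/P'))$. Their distance $d$ is its maximum norm. The *deviation* of a state at node $k$ is its log difference from $Z_k^*$. The state is *above* if both coordinates of its deviation are at least $\delta$, and *below* if both are at most $-\delta$.

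The next lemma shows that (6) bounds the growth of an error from below, even far from the optimum.

*Lemma 3:* Let $j\ge i$. A run that is above at node $i$ satisfies

$$
\frac{R_j}{R_j^*}\ge1+\frac{\delta U_j}{2U_i},\qquad \frac{P_j}{P_j^*}\ge1+\frac{\delta V_j}{2U_i}.
$$

A run that is below at node $i$ satisfies $R_j^*/R_j\ge1+\delta U_j/(2U_i)$ and $P_j<P_j^*$.

A trial that is too large can be rejected once $P>2M$. A trial that is too small is harder to recognize, because the optimal resistance may itself be tiny. We therefore look for nodes at which $\varphi_jR_j^*$ is guaranteed to be large.

Let $T=M^3$. For each *level* $t=0,\dots,T$, put $q_t=1/M+t/M^2$. Define the *score*

$$
S_j(q)=\varphi_j\prod_{i=1}^jg_i(q).
$$

For $0<t<T$, node $j$ is a *peak* of level $t$ if $S_j(q_t)\ge\frac12\max_iS_i(q_t)$. By convention, node $0$ is the only peak of level $0$, and node $n$ is the only peak of level $T$. An *anchor sequence* is an increasing sequence of nodes from $0$ to $n$ in which every two consecutive nodes are peaks of some levels $t$ and $t+1$, respectively.

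*Lemma 4:* In an anchor sequence, every anchor $j$ has $\varphi_jR_j^*\ge2/M^2$, and consecutive anchors $a<b$ have $U_b\le M^7U_a$.

*Lemma 5:* An anchor sequence can be generated in order, one anchor per request, in $O(n\log M)$ total time and $O(1)$ memory.

Fix this sequence. A state $(R,P)$ at node $j$ is

- *high* if $P>2M$, or if $j=n$ and $R\ge R_D$;
- *low* if $j$ is an anchor and $\varphi_jR<1/M^2$, or if $j=n$ and $R<R_D$.

These conditions can be checked without knowing the optimum. The algorithm is shown in Fig. 1, where mid denotes the coordinatewise geometric mean.

```
ALGORITHM SBWS-M
1. A := (1/(2Mφ_0), 1/(2M));  B := (2M/φ_0, 2M);  p := 0
2. for k := 0 to n−1 do {
3.    while A and B differ by a factor of more than 1+δ
            in some coordinate do {
4.       X := mid(A,B);  Y := mid(X,B)
5.       (Z, verdict) := TEST(X,Y,k)
6.       if verdict = low then A := Z else B := Z }
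7.    output x_{k+1}, computed from A by (5)
8.    A := F_{k+1}(A);  B := F_{k+1}(B) }

FUNCTION TEST(X,Y,k)
/* Follow the runs of X and Y together. The variable p is global. */
1. for j := k to n do {
2.    while p < j do p := next anchor
3.    if the run of some Z in {X,Y} is high at j
         then return (Z, high)
4.    if p = j and the run of some Z in {X,Y} is low at j
         then return (Z, low) }
```
*Fig. 1. Sizing with a moving bracket.*

Two trials are used because a single one might lie very close to the optimum and survive too long. The pointer $p$ never moves back, so the anchors are generated only once. Every test returns by node $n$, and it reduces $d(A,B)$ to at most $3/4$ of its value.

Let $A_k$ and $B_k$ be the values of $A$ and $B$ in Step 7.

*Lemma 6:* For $0\le k<n$, we have $d(A_k,Z_k^*)\le15n^2\delta$.

*Lemma 7:* Every node is visited by $O(\log(M/\epsilon))$ tests.

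*Lemma 8:* Lemmas 3 and 5–7 remain true in floating-point arithmetic with a suitable word length of $O(\log(M/\epsilon))$ bits.

By Lemma 6 and (5), $|\ln(x_k/x_k^*)|\le M\delta=\epsilon/M$, with room for rounding. Every term of (2) is a nonnegative multiple of $1$, $x_i$, $1/x_j$, or $x_i/x_j$. Hence $D^*\le D\le e^{2\epsilon/M}D^*$, and the output has precision $\epsilon$. A visit to a node costs constant time apart from anchor generation. Lemmas 5, 7, and 8 now give our main result.

***Theorem 1:*** *For a line of $n$ components as in Section II and any $0<\epsilon<1$, SBWS-M deterministically computes a solution of precision $\epsilon$ in $O(n\log(nK/\epsilon))$ time and $O(1)$ memory. This holds in exact arithmetic, and also in floating-point arithmetic with words of $O(\log(nK/\epsilon))$ bits.*

## IV. THE WORST-CASE RUNTIME OF SBWS

In this section, arithmetic is exact and $K$ is fixed. In our notation, SBWS starts from the guess $R_0=R_D$. It scales the guess by a factor $\sigma$ until $R_0^*\in[R_0,\sigma R_0)$, and then bisects this interval at arithmetic midpoints. Each guess costs one full run. The search stops when $1/(1+\epsilon)\le R_n/R_D\le1+\epsilon$. Theorem 1 of [7] uses $\sigma=n$, and we allow any integer $2\le\sigma\le n$.

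The quadratic bound of [7] corresponds to the estimate $\ln U_n=O(n)$. The true worst case is smaller.

*Lemma 9:* We have $\ln U_n=O(\sqrt n)$. Moreover, every guess with $|\ln(R_0/R_0^*)|\le\epsilon/(32nU_n)$ passes the stopping test.

*Lemma 10:* For every large even $n$, there is an instance with $K=18$, $R_D=1$, $R_0^*=\sqrt2$, and $\ln U_n=\Omega(\sqrt n)$.

By Lemma 2, $R_0^*=P_0^*/\varphi_0$ is within a polynomial factor of $R_D$. So the starting interval is found in $O(\log n)$ runs. By Lemma 9, $O(\sqrt n+\log(1/\epsilon))$ bisections then suffice.

On the instance of Lemma 10, the starting interval is $[1,\sigma]$. The $t$th midpoint $R_0$ is an integer multiple of $2^{-t}$. Thus $|R_0^2-2|\ge4^{-t}$, and $\xi=|\ln(R_0/\sqrt2)|=\Omega(4^{-t})$. The proof of Lemma 3 works with any positive number in place of $\delta$. Applied with $\xi$, it shows that stopping requires $\xi U_n/2\le\epsilon$. Hence $t=\Omega(\sqrt n+\log(1/\epsilon))$.

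***Theorem 2:*** *Fix $K$, and run SBWS with initial guess $R_D$ and an integer $2\le\sigma\le n$. Its runtime is $O(n^{3/2}+n\log(1/\epsilon))$. If $K\ge18$, this bound is attained up to a constant factor for every large even $n$.*

## V. CONCLUDING REMARKS

Errors at the sink can be amplified by $e^{\Theta(\sqrt n)}$ even when all parameters lie in a fixed range. SBWS-M avoids paying for this amplification on every pass, because each trial covers only a stretch over which the amplification is polynomial in $M/\epsilon$.

Our results are worst-case bounds, and we report no experiments. On the random instances of [7], SBWS needed about 12 runs and may well be faster. We have not extended the constant-memory bound to trees or to bounded sizes. The anchor construction relies on the line topology and on the monotonicity of $P_k^*$.

## APPENDIX
## PROOFS OF LEMMAS

Arithmetic is exact except in the proof of Lemma 8. Differentiation gives $d\ln g_k/d\ln P=1/z_k(P)$. Since $z_k\ge1$ and $P/z_k(P)$ is increasing, integration yields

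$$
1+\frac{1-P/P'}{z_k(P)}\le\frac{g_k(P')}{g_k(P)}\le\frac{P'}{P}\qquad(P\le P').\tag{8}
$$

The lower bound also holds with $z_k(P')$ in place of $z_k(P)$. From (6),

$$
P_k^*V_k=P_{k-1}^*V_{k-1}+(P_k^*-P_{k-1}^*)U_k.\tag{9}
$$

We need two auxiliary lemmas.

*Lemma 11:* If two states have log difference $(\alpha,\beta)$, their images under $F_k$ have log difference

$$
\alpha'=\alpha+\tilde s\beta,\qquad \beta'=(1-\tilde w)\beta+\tilde w\alpha'
$$

for some $\tilde s,\tilde w\in[0,1]$. In particular, $F_k$ at most doubles distances. If all four states are within distance $\xi$ of the optimal run, then $\tilde s,\tilde w,1-\tilde w$ are within a factor $e^{2\xi}$ of $s_k,w_k,1-w_k$, respectively.

*Proof:* Apply the mean value theorem to the two equations of (4) in logarithmic coordinates. It gives $\tilde s=1/z_k(P)$ and $\tilde w=\varphi_kR/(P'+\varphi_kR)$. Here $P$ and $P'$ lie between the two values of $P_{k-1}$, and $R$ lies between the two values of $R_k$. All claims follow from these expressions. ∎

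*Lemma 12:* Let $Z_0,\dots,Z_m$ be states at nodes $0,\dots,m$ with deviations $(\alpha_k,\beta_k)$, and let $\lambda=3\delta$. Suppose that $|\alpha_0-\beta_0|\le\lambda$, that $d(Z_k,F_k(Z_{k-1}))\le\lambda$ for $k\ge1$, and that

$$
\min(\alpha_k,\beta_k)\le\lambda,\qquad\max(\alpha_k,\beta_k)\ge-\lambda
$$

for all $k$. Then $d(Z_k,Z_k^*)\le15n^2\delta$ for all $k$.

*Proof:* We have $\alpha_0,\beta_0\le2\lambda$. Lemma 11 gives

$$
\alpha_k\le\alpha_{k-1}+\max(\beta_{k-1},0)+\lambda,\qquad
\beta_k\le\max(\beta_{k-1},\alpha_k)+2\lambda.
$$

One of $\alpha_k,\beta_k$ is at most $\lambda$, so $\beta_k\le\max(\beta_{k-1},\lambda)+2\lambda$. Hence $\beta_k\le2(k+1)\lambda$ and $\alpha_k\le((k+1)^2+1)\lambda$. Both bounds are at most $5n^2\lambda$. The lower bounds are symmetric. ∎

***Proof of Lemma 2:*** Setting all sizes to $1$ gives $D^*\le(n+1)(2n+1)K^2$. By the proof of Lemma 1, $P_{n-1}^*\le R_DC_n^*\le D^*$. Hence $P_n^*\le D^*+1\le M$.

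Suppose that $R_0^*<1/(8K^3)$. Since $\varphi_k\le2K$ and $g_k(P)\le K^2P$, induction gives $R_k^*\le2^{-k}R_0^*$ and $P_k^*\le4KR_0^*<1/(2K^2)$. Then $R_n^*<1/K\le R_D$, a contradiction. So $P_0^*\ge C_LR_0^*\ge1/(8K^4)$. ∎

***Proof of Lemma 3:*** At node $j$, put $(u,v)=\delta(U_j,V_j)/U_i$. We prove by induction that the two kinds of run satisfy, respectively,

$$
\frac{R_j}{R_j^*}\ge1+u,\qquad\frac{P_j}{P_j^*}\ge1+v,\tag{10}
$$

$$
\frac{R_j^*}{R_j}\ge1+u,\qquad\frac{P_j}{P_j^*}\le1-\frac{v}{1+u}.\tag{11}
$$

These hold at $j=i$, where $v\le u=\delta$. Write $s=s_{j+1}$, $w=w_{j+1}$, $u'=u+sv$, and $v'=(1-w)v+wu'$. By (4),

$$
\frac{P_{j+1}}{P_{j+1}^*}=(1-w)\frac{P_j}{P_j^*}+w\frac{R_{j+1}}{R_{j+1}^*}.\tag{12}
$$

Under (10), inequality (8) and $v\le u$ give

$$
\frac{R_{j+1}}{R_{j+1}^*}\ge(1+u)\Bigl(1+\frac{sv}{1+v}\Bigr)\ge1+u'.
$$

Then (12) is at least $1+v'$.

Under (11), inequality (8) gives

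$$
\frac{R_{j+1}^*}{R_{j+1}}\ge(1+u)\Bigl(1+\frac{sv}{1+u}\Bigr)=1+u'.
$$

Then (12) is at most $1-(1-w)v/(1+u)-wu'/(1+u')\le1-v'/(1+u')$. ∎

***Proof of Lemma 4:*** Fix $q=q_t$, and put $E_j=R_j^*/\prod_{i\le j}g_i(q)$. Then

$$
S_jE_j=\varphi_jR_j^*\le M,\qquad E_j/E_{j-1}=g_j(P_{j-1}^*)/g_j(q).
$$

Let $k$ be the first node with $P_k^*\ge q$, or $n$ if there is none. The sequence $E_j$ attains its minimum at $k$.

Let $i\ge k$ be the first node with $\varphi_iR_i^*\ge1/(n^2M)$. It exists because $\varphi_nR_n^*=1$. If $i>k$, then $k\ge1$, because $\varphi_0R_0^*\ge1/M$. In that case, for $k\le l<i$,

$$
P_l^*\le P_{k-1}^*+\frac1{nM}\le\Bigl(1+\frac1n\Bigr)q.
$$

So (8) gives $E_i\le3E_k$, which is also true when $i=k$. If $0<t<T$, every peak $j$ therefore satisfies

$$
S_jE_k\ge S_iE_i/6\ge\frac1{6n^2M}\ge\frac2{M^2}.
$$

It follows that

$$
\varphi_jR_j^*\ge2/M^2,\qquad E_j\le M^3\min_lE_l.\tag{13}
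$$

For $t=0$ and $t=T$, the peak is $k$ itself, and (13) is immediate. This proves the first claim.

Now let $a<b$ be peaks of levels $t$ and $t+1$, and let $m$ be the node of $[a,b]$ nearest to $k$. Apply (13) at both levels. Using (8) and $(q_{t+1}/q_t)^n\le(1+1/M)^n\le2$, we get

$$
\prod_{a<l\le m}\frac{g_l(q)}{g_l(P_{l-1}^*)}\le M^3,\qquad
\prod_{m<l\le b}\frac{g_l(P_{l-1}^*)}{g_l(q)}\le2M^3.\tag{14}
$$

Every factor in these products is at least $1$.

For $a\le l<m$, we have $P_l^*<q$. Put $\Phi_l=P_l^*V_l+(q-P_l^*)U_l$, so that $qV_l\le\Phi_l\le qU_l$. For $a<l<m$, (9) and (8) give

$$
\Phi_l=\Phi_{l-1}+(q-P_{l-1}^*)s_lV_{l-1}\le\Phi_{l-1}\frac{g_l(q)}{g_l(P_{l-1}^*)}.
$$

By (14), $V_l\le M^3U_a$ for $a\le l<m$. Hence $U_m\le(n+1)M^3U_a$.

For $m\le l<b$, we have $P_l^*\ge P_m^*\ge q$. Summing (9) gives $V_l\le U_m+(1-q/P_l^*)U_l$. By (6) and (8),

$$
U_{l+1}\le U_m+U_l\frac{g_{l+1}(P_l^*)}{g_{l+1}(q)}.
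$$

By (14), $U_b\le2(n+1)M^3U_m$. The second claim follows because $2(n+1)^2\le M$. ∎

***Proof of Lemma 5:*** Put $j_0=0$ and $j_T=n$. For other $t$, let $j_t$ be the first maximizer of $S_j(q_t)$. For $i<j$ with $\varphi_i,\varphi_j>0$, the ratio $S_j(q)/S_i(q)$ increases with $q$. Hence $j_t$ is nondecreasing, and its distinct values form an anchor sequence.

Let SCAN$(t,a,b)$ return $n$ if $t=T$. Otherwise, let it return the first $j\in[a,b]$ maximizing $\varphi_j\prod_{a<i\le j}g_i(q_t)$. It takes $O(b-a+1)$ time and returns $j_t$ whenever $j_t\in[a,b]$. Set the global variables $a=0$ and $b=n$, and call LIST$(0,T)$ of Fig. 2. The procedure pauses after each report until the next request.

```
PROCEDURE LIST(l,h)
1. if a = b then return
2. if h = 1 then { report b;  a := b;  return }
3. μ := ceil(log2(b−a))
4. b := SCAN(l+h/2, a, b);             LIST(l, h/2)
5. b := SCAN(l+h, a, min(n, a+2^μ));   LIST(l+h/2, h/2)
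```
*Fig. 2. Generating the anchors after node 0.*

By induction, a call starts with $(a,b)=(j_l,j_{l+h})$, reports the anchors in $(a,b]$, and ends with $a=j_{l+h}$. The scan in Step 5 includes the original $b$, because $a$ has not decreased and has not passed that node.

Excluding recursion, a call costs $O(b-a+1)$. Calls with $a=b$ are charged to their parents. At each depth, the intervals $(a,b]$ are disjoint. The total time is therefore $O(n\log T)$.

It remains to store the recursion. The arguments of the parent can be recovered from $(l,h)$, since a call is a second child exactly when $l/h$ is odd. Only the values $\mu$ need a stack. They do not increase from parent to child, and they lie between $0$ and $\lceil\log_2n\rceil$.

Keep the last value explicitly, and keep the successive differences in unary with separator bits. This takes one integer of $O(\log n+\log T)$ bits. A push or pop uses $O(\mu+1)$ doublings or halvings, where $\mu$ belongs to the parent. This cost is absorbed by the parent's cost. ∎

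***Proof of Lemma 6:*** By Lemmas 2–4, a run that is above is not low at that node or later. Likewise, a run that is below is not high at that node or later.

We maintain the invariant that the run of $A$ contains a low state and the run of $B$ contains a high state. Initially $A$ is below and $B$ is above, so Lemma 3 supplies such states at node $n$. Step 6 preserves the invariant.

Suppose that the invariant has held up to Step 7 of iteration $k$. Then $A_k$ is not above, $B_k$ is not below, and $d(A_k,B_k)\le\delta$. So the deviation of $A_k$ has one coordinate less than $\delta$ and one greater than $-2\delta$.

For $k\ge1$, the state $A_k$ lies between $F_k(A_{k-1})$ and $F_k(B_{k-1})$ in logarithmic coordinates. Hence $d(A_k,F_k(A_{k-1}))\le2\delta$. At node $0$, all states have $P=\varphi_0R$. Lemma 12 therefore applies to $A_0,\dots,A_k$ and gives the stated bound.

Both $A_k$ and $B_k$ are now within $16n^2\delta<1/M$ of $Z_k^*$. By Lemmas 2 and 4, neither is high or low at node $k<n$. The states required by the invariant thus occur at later nodes, and Step 8 preserves it. ∎

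***Proof of Lemma 7:*** Each test multiplies the log difference $\Delta$ of $B$ and $A$ by $1/4$, $1/2$, or $3/4$. Let $\tau$ be $\tau_0=\ln(4M^2)$ times the product of these factors so far.

The states involved in Step 8 are within $32n^2\delta\le1/M$ of the optimal run. By Lemma 11, this step changes $\Delta$ as in (6), up to a factor $e^{\pm4/M}$ in each coordinate. Since $e^{4n/M}\le e^{1/32}$, throughout iteration $k$ we have

$$
\tfrac12\tau(U_k,V_k)\le\Delta\le2\tau(U_k,V_k).\tag{15}
$$

When a test starts, $d(A,B)\ge\delta/2$. If $k\ge1$, then also $d(A,B)\le3\delta$. So at the start of every test,

$$
\delta/4\le\tau U_k\le\tau_0.\tag{16}
$$

Put $\Lambda=M^5/\delta$. Let $H(k)$ be the first anchor $j$ with $U_j\ge\Lambda U_k$, or $n$ if there is none. The function $H$ is nondecreasing, and Lemma 4 gives

$$
U_{H(k)}\le M^7\Lambda U_k.\tag{17}
$$

We claim that a test starting at $k$ returns by node $j=H(k)$, and we use induction over the tests. Earlier tests have left $p\le j$. So if the present test reaches $j$, it has $p=j$ there. The claim is clear if $j=n$, so assume $U_j\ge\Lambda U_k$.

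Let $i\ge k$ be the first node at which one of the two runs is above or below, with $i=\infty$ if there is none. Consider a node $l$ with $k\le l<i$. Lemma 12 applies to $A_0,\dots,A_{k-1}$ followed by either run up to $l$. Hence both runs stay within $15n^2\delta$ of the optimal run up to $l$.

Their initial log difference is $\Delta/4$. The argument for (15) shows that their distance at $l$ is at least $\tau U_l/8$. By (16),

$$
\frac{\delta U_l}{32U_k}\le30n^2\delta,
$$

so $U_l\le8MU_k$. It follows that $i\le j$ and, by (7), that $U_i\le16MU_k$. Therefore $\delta U_j/(2U_i)\ge M^4/32$.

If a run is above at $i$, Lemmas 2 and 3 and (7) give $P_j\ge M^3/(32(n+1))\ge4M$. If it is below, they give $\varphi_jR_j\le32/M^3\le1/(4M^2)$. In either case the test returns by $j$, which proves the claim.

Finally, fix any node $j$, and let the first test that visits it start at $k$. Then $j\le H(k)$, and $\tau\le\tau_0/U_k$ at that time. Every test that visits $j$ starts at a node $k'\le j$, so it has $\tau\ge\delta/(4U_j)$ by (16). Each test multiplies $\tau$ by at most $3/4$. By (17), the number of these tests is at most

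$$
1+\log_{4/3}(4\tau_0M^7\Lambda/\delta)=O(\log(M/\epsilon)).\qquad∎
$$

***Proof of Lemma 8:*** Let $\eta=\kappa\delta^3$ for a small absolute constant $\kappa$. The formulas for $g_k$, $F_k$, mid, and (5) contain no subtraction. A mantissa of $\log_2(1/\eta)+O(1)$ bits therefore evaluates each with relative error at most $\eta$, including the rounding of the input. The levels $q_t$ are represented exactly.

The algorithm evaluates $g_k$ only at arguments of size $M^{\pm O(1)}$. So all states and nonzero scores have size $M^{\pm O(n)}$, and their exponents need $O(\log M)$ bits.

We always evaluate $F_k$ by the same procedure, and "run" now means a computed run. Step 8 then still moves $A$ and $B$ along their own runs. All conclusions about high and low states above have a relative margin of order at least $\delta$, so rounded comparisons do not affect them. Three arguments need adjustment.

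*Lemma 3.* Put $\rho=1/(4n)$. After each induction step, replace $(u',v')$ by $((1-\rho)u',(1-\rho)^2v')$. Then $v\le u$ still holds. Also, $(u,v)$ stays between $1/2$ and $1$ times $\delta(U_j,V_j)/U_i$, which is enough for the lemma.

By (7), $v'/(1+u')\ge\delta/(8n)$. The replacement therefore relaxes each of the four bounds in (10) and (11) by a factor of at least $1+\rho\delta/(8n)$. This absorbs the error of one step.

*Lemma 5.* We have $q_t\le2M$, $z_k(q_t)\le M$, and $1-q_t/q_{t+1}\ge1/(2M^3)$. By (8), for $i<j$ with positive scores, $\ln(S_j/S_i)$ grows by at least $\gamma=1/(4M^4)$ per level.

For $0<t<T$, let $J_t$ contain the nodes whose log score at level $t$ is less than $\gamma/2$ below the maximum. Put $J_0=\{0\}$ and $J_T=\{n\}$. All these nodes are peaks, and the growth bound implies $\max J_t\le\min J_{t'}$ for $t<t'$.

A rounded scan loses $O(n\eta)$ in log score relative to the best node in its range. By induction, LIST$(l,h)$ starts with $a\in J_l$ and $b\in J_{l+h}$, and ends with $a\in J_{l+h}$. Indeed, the range in Step 4 contains a true maximizer, and the range in Step 5 contains the original $b$. A level is rescanned at most $\log_2T$ times, so its total loss is $O(n\eta\log T)<\gamma/2$.

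The reported nodes thus form an anchor sequence together with node $0$. The intervals $(a,b]$ at one depth cover each node at most twice, and $\mu$ still does not increase from parent to child. The time and memory bounds follow as before.

*Lemmas 6 and 7.* We prove these together by induction over the operations. As long as (15) and (16) hold, both coordinates of $\tau(U_k,V_k)$ are at least $\delta/(16(n+1))$. Since $U_n\le2^n$, there are $N=O(n+\log(1/\delta))$ updates of the bracket.

Each update, and each step of a trial, adds an error $O(\eta)$ to a log difference. The additional relative error in (15), and in its analogue for two trials, is thus $O(Nn\eta/\delta)<1/10$. The factors $1/2$ and $2$ in (15) allow for this. The accumulated displacement of the midpoints is $O(N\eta)<\delta$, so Lemma 12 still applies with $\lambda=3\delta$. Finally, the threshold in Step 3 is $\ln(1+\delta)\pm O(\eta)$ in distance, which lies in $[\delta/2,\delta]$. ∎

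***Proof of Lemma 9:*** For each integer power $Q$ of two, group the nodes with $Q\le P_l^*<2Q$. By Lemma 2, there are $O(\log n)$ nonempty groups, each with $Q\ge1/(16K^4)$. Each group is an interval $[a,b]$.

Put $L=\sum_{a<l\le b}s_l$ and $\lambda=\sqrt{L+1}$. By (6) and (9), step $l$ multiplies $U+\lambda P^*V/Q$ by at most

$$
\Bigl(1+\frac{s_l}{\lambda}\Bigr)\Bigl(1+\lambda\frac{P_l^*-P_{l-1}^*}{Q}\Bigr).
$$

Hence $U_b\le(1+2\lambda)e^{2\lambda}U_a$, and $\ln(U_b/U_a)\le4\lambda$.

We show that $L=O(\log n+n/\sqrt Q)$. This is trivial if $Q<6K^2$. Otherwise, consider the nodes $j\le a$ with $P_j^*\ge Q/2$. Their terms $\varphi_jR_j^*$ sum to at least $Q/2$, so one of them has $R_j^*\ge1/(n+1)$.

After this node, every buffer multiplies $R^*$ by at least $3$. Every segment has $z_l\ge\sqrt{2Q}/K>3$, so it has $s_l=O(Q^{-1/2})$ and $-\ln g_l\le2/(z_l-1)=O(Q^{-1/2})$. Since $R_n^*\le K$, only $O(\log n+n/\sqrt Q)$ buffers follow node $j$. This proves the bound on $L$.

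A step between groups at most doubles $U$. Summing over the groups gives

$$
\ln U_n=O\Bigl(\log^{3/2}n+\sqrt n\sum_QQ^{-1/4}\Bigr)=O(\sqrt n).
$$

For the second claim, let $\xi=|\ln(R_0/R_0^*)|\le\epsilon/(32nU_n)$. We show by induction that the distance to the optimal run at node $k$ is at most $2\xi U_k$. If this holds before node $k$, then by Lemma 11 all states up to node $k$ are within $1/(8n)$ of the optimal run. By the same lemma, the deviation at $k$ is at most $e^{k/(2n)}\xi(U_k,V_k)$ in absolute value, which completes the induction. At node $n$, the distance is at most $\epsilon/16<\ln(1+\epsilon)$. ∎

***Proof of Lemma 10:*** Let $n=2m\ge4$ and $R_D=C_L=1$. The odd components are segments with $f_k=2$, and the even components are buffers. Then $\varphi_0=2$, and $\varphi_k=1$ for $k\ge1$. Prescribe

$$
R_0=\sqrt2,\qquad R_{2i}=\max(2^{-i},2^{i-m},1/n)\quad(1\le i\le m),\qquad R_{2i+1}=R_{2i}/2\quad(0\le i<m).
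$$

Put $P_k=\sum_{j\le k}\varphi_jR_j$. Then $2\le P_k\le9$, and $R_k/R_{k-1}\in[1/2,4]$.

Take $r_k=1$. For a segment, take $c_k=P_{k-1}/2$, so that $z_k=3$ and $g_k=1/2$ at $P_{k-1}$. For a buffer, take $c_k=P_{k-1}R_{k-1}/R_k$. The parameters are admissible for $K=18$. The prescribed states satisfy (4) and $R_n=1$, so they are optimal by Lemma 1.

Put $W_k=P_kV_k$. Since $s_k\ge1/3$ and $R_k\ge1/(2n)$, equations (6) and (9) give

$$
U_k\ge U_{k-1}+\frac{W_{k-1}}{27},\qquad W_k\ge W_{k-1}+\frac{U_{k-1}}{2n}.
$$

So $U_k+\sqrt n\,W_k$ grows by a factor of at least $1+1/(27\sqrt n)$ at every step. As $W_n\le9U_n$, we obtain $\ln U_n=\Omega(\sqrt n)$. ∎
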